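\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defeq}{\triangleq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Endpoint Rounding as Diagonal Preconditioning:\\
A Short Proof of Stationarity for Quantized Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zeroth-order (ZO) method that queries a low-precision model takes its finite differences between rounded points. Shu and Zhu proved stationarity bounds for two such methods, a weight-space baseline and the grid-aligned method CAQ-ZO, by carrying a rounding residual through bias and second-moment estimates. We give a short, self-contained proof in which this residual never appears. A scalar quantizer turns the chord in a sign direction \(r\) into a chord in direction \(\Lambda r\), where \(\Lambda\) is diagonal and does not depend on \(r\). Both methods are therefore preconditioned stochastic gradient descent with a bounded error, and one descent calculation proves both bounds with explicit constants. The proof also weakens the hypothesis on the query radius from \(\mu\gtrsim dB_\phi\Delta\) to \(\mu\ge B_\phi\Delta\), where \(d\) is the dimension and \(B_\phi\Delta/2\) bounds the rounding error per coordinate. This threshold is optimal within a factor of two.
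\end{abstract}

\section{Introduction}

Zeroth-order methods replace gradients by differences of losses \citep{spall,duchi,ghadimi}, so they can fine-tune a large model using forward passes alone \citep{malladi}. If those passes run in low precision, both endpoints of each difference are rounded before the loss is computed. Shu and Zhu \citep{shuzhu} study this situation for companding quantizers. Their main theorem \citep[Theorem~4]{shuzhu} bounds the average squared gradient norm of two methods. The baseline perturbs the weights and lets the quantizer round the endpoints. CAQ-ZO places the endpoints on the grid and rounds the iterate instead.

Their proof compares the rounded estimator with the unrounded one. It bounds the difference for the population loss, bounds it again for the sampled loss, and adds the error of the unrounded estimator. It then extracts a bias bound and a second-moment bound for each method and runs two descent arguments. The rounding residual grows with the gradient, and absorbing it requires a query radius proportional to the dimension.

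This comparison can be avoided. Under a sign perturbation, coordinate \(i\) of an endpoint takes only the two values \(x_i\pm\mu\), and rounding replaces them by two other fixed values. Rounding thus maps the vertices of a cube to the vertices of a box. The diagonals of that box are the original sign vectors, rescaled coordinate by coordinate. A positive rescaling of the coordinates of a gradient still gives descent, so there is no residual to absorb.

\textbf{Contributions.} First, we express this observation as an exact identity for the rounded chord (Lemma~\ref{lem:box}). Second, we prove both halves of the stationarity theorem from that identity, one Taylor estimate, one variance computation, and one descent step (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:proofs}, and it relies on no cited result. Third, the same proof removes the dimension from the radius condition and drops the rounding terms from the baseline bound.

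\section{Preliminaries}

\subsection{Problem Setup}

The model and assumptions are those of \citep{shuzhu}. The objective is \(F(x)\defeq\E_\xi[f(x;\xi)]\) on \(\R^d\), and a query at \(x\) returns \(f(Q(x);\xi)\). The quantizer is scalar:
\[
Q\defeq\phi^{-1}\circ U\circ\phi ,
\]
where \(\phi\) applies a strictly increasing map to each coordinate, and \(U\) deterministically rounds each coordinate to the nearest point of a grid with spacing \(\Delta\). We write \(H\defeq F\circ\phi^{-1}\). Norms are Euclidean, and \(L\)-smooth means that the gradient is \(L\)-Lipschitz.

The compact regions \(\mathcal X\) (for weights) and \(\mathcal Z\) (for \(z=\phi(x)\)) are assumed to contain, almost surely, the iterates, the query endpoints, their rounded values, and the segments on which Taylor's formula is applied. We use the same segments as \citep{shuzhu}: from an iterate to an endpoint, from an endpoint to its rounded value, and from one iterate to the next.

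\begin{assumption}[Smoothness and Noise]
\label{as:smooth}
On \(\mathcal X\), both \(F\) and almost every \(f(\cdot;\xi)\) are \(L_x\)-smooth, and
\[
F\ge F_\star,\qquad \E_\xi\nabla f(x;\xi)=\nabla F(x),\qquad
\E_\xi\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma_x^2 .
\]
The same holds on \(\mathcal Z\) for \(H\) and \(f(\phi^{-1}(\cdot);\xi)\), with constants \(L_z,H_\star,\sigma_z\).
\end{assumption}

\begin{assumption}[No Clipping and Bounded Slope]
\label{as:grid}
No input of \(U\) is clipped. Hence \(U\) leaves grid points unchanged and alters each coordinate of any other input by at most \(\Delta/2\). The segment joining an input to its output lies in \(\mathcal Z\), where \(\phi^{-1}\) is differentiable and \(\|\nabla\phi^{-1}\|_{\mathrm{op}}\le B_\phi\).
\end{assumption}

\subsection{The Two Methods in One Notation}
\label{sec:methods}

Each iteration draws a fresh sample \(\xi\) and fresh uniform sign vectors \(r_1,\dots,r_K\in\{-1,+1\}^d\), all independent. Both methods use an estimator of the form
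\begin{equation}
\label{eq:estimator}
g(y)\defeq\frac1K\sum_{k=1}^K
\frac{h(R(y+\delta r_k);\xi)-h(R(y-\delta r_k);\xi)}{2\delta}\,r_k ,
\end{equation}
where \(h\) is a sampled loss with mean \(G\), the map \(R\) rounds the endpoints, and \(\delta\) is the radius. The \emph{weight-space baseline} is \(x_{t+1}=x_t-\eta g(x_t)\). \emph{CAQ-ZO} starts at a grid point \(z_0\) and sets \(z_{t+1}=U(z_t-\eta g(z_t))\) and \(x_t=\phi^{-1}(z_t)\). Its endpoints \(z_t\pm\Delta r_k\) are grid points, so the oracle does not move them. The symbols have the following values.
\begin{center}
\begin{tabular}{@{}lcccccccc@{}}
\toprule
 & \(y\) & \(h\) & \(G\) & \(R\) & \(\delta\) & \((L,\sigma)\) & \(\epsilon\) & \(\theta\)\\
\midrule
Baseline & \(x\) & \(f\) & \(F\) & \(Q\) & \(\mu\) & \((L_x,\sigma_x)\) & \(B_\phi\Delta/(2\mu)\) & \(0\)\\
CAQ-ZO & \(z\) & \(f\circ\phi^{-1}\) & \(H\) & \(\mathrm{id}\) & \(\Delta\) & \((L_z,\sigma_z)\) & \(0\) & \(\sqrt d\,\Delta/2\)\\
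\bottomrule
\end{tabular}
\end{center}
The last two columns measure the rounding of the endpoints and of the iterate. By Assumption~\ref{as:grid}, both methods satisfy
\begin{equation}
\label{eq:update}
y_{t+1}=y_t-\eta g(y_t)+q_t,\qquad \|q_t\|\le\theta .
\end{equation}

\section{Endpoint Rounding Is a Diagonal Rescaling}

For a general direction, the rounded chord is a nonlinear function of that direction. On sign vectors it is linear.

\begin{lemma}[Rounded Chords Are Rescaled Sign Vectors]
\label{lem:box}
At each iterate \(y\) of either method there is a diagonal matrix \(\Lambda\), determined by \(y\) alone and with diagonal entries in \([1-\epsilon,1+\epsilon]\), such that
\begin{equation}
\label{eq:chord}
R(y+\delta r)-R(y-\delta r)=2\delta\,\Lambda r
\qquad\text{for all } r\in\{-1,+1\}^d .
\end{equation}
Consequently, with \(A\defeq\frac1K\sum_k r_kr_k^\top\) and \(\beta\defeq\frac12(1+\epsilon)^2L\delta d\), almost surely
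\begin{equation}
\label{eq:linear}
g(y)=A\Lambda\nabla h(y;\xi)+e,\qquad \|e\|\le\beta\sqrt d .
\end{equation}
\end{lemma}

In Eq.~\eqref{eq:linear}, the directions, the quantizer, and the sample each occupy their own factor (proof in Appendix~\ref{app:box}). The bound on \(e\) is deterministic and involves neither the gradient nor the noise. This is why \(e\) can be merged with the storage error \(q_t\), and why one argument covers both methods.

\section{Theoretical Guarantees and Comparisons}
\label{sec:theory}

When \(\epsilon\le1/2\), the matrix \(\Lambda\) lies between \(\frac12I\) and \(\frac32I\). Such a preconditioner affects only the constants in the usual descent calculation, which is carried out in Appendix~\ref{app:main}.

\begin{theorem}[Stationarity of Both Methods]
\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:grid} hold, and put \(M\defeq1+d/K\). If \(\mu\ge B_\phi\Delta\) and \(0<\eta\le1/(18L_xM)\), the weight-space baseline satisfies
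\begin{equation}
\label{eq:baseline}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
\le\frac{4(F(x_0)-F_\star)}{\eta T}+16L_x^2\mu^2d^3+9L_x\eta M\sigma_x^2 .
\end{equation}
If \(0<\eta\le1/(18L_zM)\), CAQ-ZO satisfies
\begin{equation}
\label{eq:caq}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla H(z_t)\|^2
\le\frac{4(F(x_0)-H_\star)}{\eta T}+6L_z^2\Delta^2d^3+9L_z\eta M\sigma_z^2+\frac{6d\Delta^2}{\eta^2}.
\end{equation}
\end{theorem}

This contains \citep[Theorem~4]{shuzhu} in full, with its universal constants set to \(c_{\mathrm{res}}=1\) and \(c_\eta=1/18\). Eq.~\eqref{eq:caq} is the CAQ-ZO half of that theorem. For the baseline, put \(\kappa\defeq B_\phi^2d^2\Delta^2/\mu^2\). Shu and Zhu assume \(\kappa\le c_{\mathrm{res}}\) and \(\eta\le c_\eta/[L_x(M+\kappa)]\), and they bound the left side of Eq.~\eqref{eq:baseline} by a universal multiple of
\[
\frac{F(x_0)-F_\star}{\eta T}+L_x^2\mu^2d^3+L_x\eta(M+\kappa)\sigma_x^2
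+\kappa L_x^2d(\mu^2+B_\phi^2\Delta^2).
\]
Their hypotheses imply ours, since \(\kappa\le1\) means \(\mu\ge dB_\phi\Delta\). Our conclusion implies theirs, since the terms containing \(\kappa\) are nonnegative.

The threshold \(\mu\ge B_\phi\Delta\) cannot be lowered by more than a factor of two (Appendix~\ref{app:sharp}). Endpoint rounding therefore still has a cost: it keeps \(\mu\), and with it the smoothing term, away from zero. At the smallest permitted radius that term is \(16L_x^2B_\phi^2\Delta^2d^3\), which has the same dependence on \(d\) and \(\Delta\) as the smoothing term of CAQ-ZO. The baseline stores its iterate in full precision, so this is not a comparison at equal memory.

\section{Conclusion}

A scalar quantizer acts on Rademacher chords as a diagonal matrix. With this identity, the stationarity theorem of Shu and Zhu reduces to one elementary descent calculation and holds under a dimension-free radius condition. The identity uses both the sign directions and the coordinatewise quantizer of their theorem. It does not extend to Gaussian directions or general vector codebooks.

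\appendix

\section{Related Work}

The model, CAQ-ZO, and the stationarity theorem are due to Shu and Zhu \citep{shuzhu}, whose proof is the only earlier one we know. Their Appendix~B.2 is also the closest precursor of Lemma~\ref{lem:box}. It introduces the normalized rounded chord \(a_Q\) and observes that the mean estimator is approximately \(\E[r\,a_Q^\top]\nabla F\). They use that matrix for interpretation; they do not compute it or use it in their proofs. Our addition is the exact formula \(a_Q=\Lambda r\) and its use in place of the residual estimates. A related picture underlies discrete SPSA \citep{wangspall,wang}, which by design queries opposite vertices of a lattice cube.

The remaining ingredients are standard. Writing a two-point estimator as a linear term plus a bounded remainder appears in Duchi et al.\ \citep[proof of Lemma~1]{duchi}. Descent and telescoping for nonconvex stochastic methods follow Ghadimi and Lan \citep{ghadimi}, and Bottou et al.\ \citep{bottou} treat directions whose mean is only positively correlated with the gradient. Li et al.\ \citep{li} handle rounding of the iterate as an additive error. The biased-SGD theorem of Ajalloeian and Stich \citep{ajalloeian} could replace the final descent step of the original proof. It takes bias and noise bounds as hypotheses, however, so it would leave the residual analysis in place.

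\section{Main Proof Details}
\label{app:proofs}

We use Taylor's inequality in the following form. If \(\psi\) is \(L\)-smooth on a set containing a polygonal path of length at most \(\ell\) from \(y\) to \(y'\), then
\begin{equation}
\label{eq:taylor}
|\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle|\le L\ell^2/2 .
\end{equation}
Indeed, the expression inside the absolute value is the line integral of \(\nabla\psi-\nabla\psi(y)\), and this field has norm at most \(Lu\) at arc length \(u\).

\subsection{Proof of Lemma~\ref{lem:box}}
\label{app:box}

The map \(R\) moves each coordinate of an endpoint by at most \(\epsilon\delta\). This is trivial for CAQ-ZO. For the baseline, \(U\) moves each coordinate by at most \(\Delta/2\), and each coordinate of \(\phi^{-1}\) has slope at most \(B_\phi\) along the way.

Since \(R\) acts coordinatewise, through scalar maps \(R_i\), we may define
\[
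\Lambda_{ii}\defeq\frac{R_i(y_i+\delta)-R_i(y_i-\delta)}{2\delta}\in[1-\epsilon,1+\epsilon].
\]
Coordinate \(i\) of Eq.~\eqref{eq:chord} is this definition if \(r_i=1\), and its negative if \(r_i=-1\).

The two paths \(y\to y\pm\delta r_k\to R(y\pm\delta r_k)\) have length at most \((1+\epsilon)\delta\sqrt d\). Apply Eq.~\eqref{eq:taylor} to \(h(\cdot;\xi)\) on both, subtract, and use Eq.~\eqref{eq:chord}. The \(k\)th difference quotient in Eq.~\eqref{eq:estimator} is then
\[
r_k^\top\Lambda\nabla h(y;\xi)+\tau_k,
\qquad |\tau_k|\le\frac{L(1+\epsilon)^2\delta^2d}{2\delta}=\beta .
\]
Multiplying by \(r_k\) and averaging gives Eq.~\eqref{eq:linear}, with \(e=\frac1K\sum_k\tau_kr_k\). \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In both cases the hypotheses give \(\epsilon\le1/2\) and \(L\eta M\le1/18\). Condition on the history up to \(y_t\), and let \(p\defeq\nabla G(y_t)\). By Eqs.~\eqref{eq:update} and~\eqref{eq:linear}, \(y_{t+1}=y_t-\eta(v+s)\), where
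\[
v\defeq A\Lambda\nabla h(y_t;\xi),\qquad s\defeq e-q_t/\eta,\qquad
\|s\|\le b\defeq\beta\sqrt d+\theta/\eta .
\]
For a fixed vector \(w\), the independent vectors \(r_kr_k^\top w\) have mean \(w\) and mean squared norm \(d\|w\|^2\). Therefore
\begin{equation}
\label{eq:moments}
\E[Aw]=w,\qquad \E\|Aw\|^2=\|w\|^2+\tfrac{d-1}{K}\|w\|^2\le M\|w\|^2 .
\end{equation}
The conditioning fixes \(\Lambda\), we have \(\frac12I\preceq\Lambda\preceq\frac32I\), and \(A\) is independent of \(\xi\). Hence
\[
\E\langle p,v\rangle=\langle p,\Lambda p\rangle\ge\tfrac12\|p\|^2,
\qquad
\E\|v\|^2\le\tfrac94M(\|p\|^2+\sigma^2).
\]
Apply Eq.~\eqref{eq:taylor} to \(G\) on the segment from \(y_t\) to \(y_{t+1}\), and use \(\|v+s\|^2\le2\|v\|^2+2\|s\|^2\):
\begin{equation}
\label{eq:descent}
\begin{aligned}
\frac{\E[G(y_{t+1})]-G(y_t)}{\eta}
&\le-\tfrac12\|p\|^2+b\|p\|+\tfrac94L\eta M(\|p\|^2+\sigma^2)+L\eta b^2\\
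&\le-\tfrac14\|p\|^2+3b^2+\tfrac94L\eta M\sigma^2 .
\end{aligned}
\end{equation}
The second line uses \(b\|p\|\le\frac18\|p\|^2+2b^2\), \(\frac94L\eta M\le\frac18\), and \(L\eta\le1\). Taking full expectations, summing over \(t\), and using \(G(y_T)\ge G_\star\) gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla G(y_t)\|^2
\le\frac{4(G(y_0)-G_\star)}{\eta T}+12b^2+9L\eta M\sigma^2 .
\]
For the baseline, \(b\le\frac98L_x\mu d^{3/2}\), so \(12b^2\le16L_x^2\mu^2d^3\). This is Eq.~\eqref{eq:baseline}. For CAQ-ZO, \(b=\frac12(L_z\Delta d^{3/2}+\sqrt d\,\Delta/\eta)\), so \(12b^2\le6L_z^2\Delta^2d^3+6d\Delta^2/\eta^2\). Since \(H(z_0)=F(x_0)\), this is Eq.~\eqref{eq:caq}. \qed

\section{Auxiliary Calculations}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Sharpness of the Radius Condition}
\label{app:sharp}

We use the same-cell collapse described in \citep[Section~3]{shuzhu}. Take \(\phi=\mathrm{id}\), \(B_\phi=1\), the grid \(\Delta\mathbb Z^d\), and the noiseless loss \(F(x)=\frac12\|x\|^2\). If \(x_0\) is a grid point and \(\mu<B_\phi\Delta/2\), every endpoint rounds to \(x_0\). Then \(g(x_0)=0\) and the baseline never moves. The left side of Eq.~\eqref{eq:baseline} equals \(\|x_0\|^2\), while the right side tends to \(16\mu^2d^3\) as \(T\to\infty\). Since \(x_0\) can be arbitrarily large, the bound fails for every choice of numerical constants.

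\subsection{The Estimator-Error and Transfer Theorems}

Lemma~\ref{lem:box} holds for every \(\epsilon\), so it also yields \citep[Theorem~3]{shuzhu}. Let \(p=\nabla G(y)\) and \(w=\Lambda\nabla h(y;\xi)\). By Eq.~\eqref{eq:moments},
\[
\E\|Aw-p\|^2=\tfrac{d-1}{K}\E\|w\|^2+\E\|w-p\|^2
\le(1+\epsilon)^2\left(\tfrac dK\|p\|^2+M\sigma^2\right)+\epsilon^2\|p\|^2 .
\]
Including \(e\) gives, up to a universal constant,
\[
\E\|g(y)-p\|^2\lesssim\tfrac dK\|p\|^2+L^2\delta^2d^3+M\sigma^2
+\epsilon^2M(\|p\|^2+\sigma^2)+\epsilon^4L^2\delta^2d^3 .
\]
For CAQ-ZO the last two terms vanish. For the baseline, \(\kappa=4d^2\epsilon^2\) and \(M\le2d\), so their sum is at most \(\kappa(\|p\|^2+\sigma_x^2+L_x^2dB_\phi^2\Delta^2)\). This implies both bounds of that theorem.

For \citep[Theorem~5]{shuzhu}, suppose that \(J_t\defeq\nabla\phi^{-1}(z_t)\) satisfies \(J_tJ_t^\top\succeq m_\phi I\) with \(m_\phi>0\). As in the original proof, \(\|\nabla H(z_t)\|^2=\|J_t^\top\nabla F(x_t)\|^2\ge m_\phi\|\nabla F(x_t)\|^2\). Dividing Eq.~\eqref{eq:caq} by \(m_\phi\) gives the weight-space bound for CAQ-ZO.

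\subsection{Reducing the Smoothing Term}

Theorem~\ref{thm:main} remains true, with the same constants, when \(d^3\) is replaced by \(d^2\). Given \(y_t\) and \(\xi\), the summands \(\tau_kr_k\) of \(e\) are independent and identically distributed. By Cauchy--Schwarz, \(\E|\langle w,\tau_kr_k\rangle|\le\beta\|w\|\) for each fixed \(w\). Their common mean thus has norm at most \(\beta\), and \(\E\|e\|^2\le\beta^2+d\beta^2/K=M\beta^2\). With \(b'\defeq\beta+\theta/\eta\), the triangle inequality gives
\[
\E|\langle p,s\rangle|\le b'\|p\|,\qquad \E\|s\|^2\le Mb'^2 .
\]
In the first line of Eq.~\eqref{eq:descent} we may therefore replace \(b\|p\|+L\eta b^2\) by \(b'\|p\|+L\eta Mb'^2\). Since \(L\eta M\le1\), the second line and the rest of the proof hold with \(b'\) in place of \(b\).

\end{document}
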